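\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amssymb, amsmath, charter, latexsym}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of the Hou--Singh Theorem on Real-Time Stochastic Processing Networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In a real-time Stochastic Processing Network (SPN), jobs with deadlines compete for resources, and each task asks that a given fraction of its jobs finish on time. Hou and Singh studied a network with two resources, where one task uses only the first resource, one uses only the second, and all others use both. Every task has one job per frame, and processing times are independent and exponential. They characterized feasibility through an auxiliary single-resource system, and showed that the Largest Total Debt First policy is feasibility-optimal.

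In this paper, we prove both results by one short, self-contained argument, after correcting two interchanged coefficients in the printed conditions. The argument rests on an explicit formula that divides the work done by an arbitrary schedule among the tasks of the auxiliary system. Averaging the formula shows that the conditions are necessary. Applying it at completion times shows that the policy meets all requirements whenever the conditions hold. No result on single-resource systems is used.
\end{abstract}

\section{Introduction} \label{section:introduction}

Harrison's Stochastic Processing Networks (SPNs) \cite{harrison} describe systems in which a job may occupy several resources at once. When jobs also have deadlines, a natural measure of performance is the timely-throughput of a task, which is the rate at which its jobs finish on time. One then asks which timely-throughputs can be guaranteed, and by which policy.

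These questions are well understood for one resource. Hou, Borkar, and Kumar \cite{hbk} and Hou and Kumar \cite{hk09} have answered them for a slotted wireless channel, using policies that favor the tasks with the largest debts. Hou et al.\ \cite{htck} have related the feasible region of that model to a polymatroid. Hou and Kumar \cite{hk10} have given a max-weight criterion under which a policy fulfills all strictly feasible requirements. Du and de Veciana \cite{du} have studied more general systems that are controlled through priorities.

Hou and Singh \cite{hs} have treated a continuous-time system with two resources. In it, tasks 1 and 2 use one resource each, all other tasks use both, and every task has one job per frame, with independent exponential processing times. Their main theorem \cite[Theorem 4]{hs} says that the system is feasible exactly when a \emph{reduced} single-resource system is feasible for suitable requirements. They also show that the Largest Total Debt First policy is feasibility-optimal \cite[Theorem 5]{hs}.

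Their proof, which is the only one we know, translates policies between the two systems. This is delicate, because a policy for the reduced system may serve the leftover part of a job before the part that precedes it. To exclude this, they choose an extremal vector of requirements, perturb it, extract a tight constraint, and deduce that such service has zero long-term frequency. The two theorems further depend on three single-resource theorems: a characterization of feasibility, a max-weight criterion, and the optimality of the Largest Debt First policy. These are stated in \cite{hs} without proof, as counterparts of discrete-time results such as those in \cite{hk09, hk10}.

In this paper, we prove both theorems together, and never schedule the reduced system. We replace the translation of policies by a deterministic formula, Lemma \ref{lemma:split}, that applies to every schedule at every time. It yields both necessity and sufficiency, so the extremal argument and the three single-resource theorems are no longer needed. The proof gives fulfillment with probability one, includes the boundary of the feasible region, and allows arbitrary tie-breaking. Two coefficients are interchanged in the conditions printed in \cite{hs}. We prove the corrected statement, and show in Remark \ref{remark:misprint} that the correction is needed.

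The reduced system, the policy, and the weights in (\ref{eq:total}) are due to Hou and Singh. Our integration over level sets of these weights is the argument behind Edmonds' greedy algorithm \cite{edmonds}, familiar in scheduling from conservation laws \cite{sy}. The step from one frame to the long run is Blackwell's approachability argument \cite{blackwell}, which was applied to debts in \cite{hbk}. We prove everything that we use from these sources. Our contribution is Lemma \ref{lemma:split} and its use in both directions.

The remaining sections proceed as follows. Section \ref{section:model} describes the system and the policy. Section \ref{section:reduced} states the feasibility conditions and gives the formula. Section \ref{section:averages} proves two standard probabilistic facts. Section \ref{section:main} proves the theorem, and Section \ref{section:conclusion} concludes.

\section{System Model} \label{section:model}

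We work with the two-resource system of \cite[Section IV]{hs}. The set of tasks is $N=\{1,\dots,m\}$, with $m\geq2$. Task 1 uses resource 1, task 2 uses resource 2, and each task $n\geq 3$ uses both. A resource serves one job at a time, and preemption is allowed. The nonempty sets of tasks that can be served together thus form the family
\[
N^*:=\{1^*,\dots,m^*,c^*\},
\]
where $n^*:=\{n\}$ and $c^*:=\{1,2\}$.

Time is continuous and consists of frames of length $T$. At the start of frame $k$, each task $n$ releases a job that needs $t_n(k)$ units of processing. The job is discarded if it is unfinished when the frame ends. The $t_n(k)$ are independent, and $t_n(k)$ is exponential with rate $\lambda_n>0$. We write $\gamma_n(k)$ for the amount of processing that the job receives, and $e_n(k)$ for the indicator that it is completed.

A policy may use the whole past and an independent random seed, but it learns about processing times only by observing completions. We write $E_k$ for expectation given the seed and the processing times of all frames before $k$. We also write $x^+:=\max\{x,0\}$, coordinatewise for vectors.

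Each task $n$ has a timely-throughput requirement $q_n\geq0$, and we set $w_n:=q_n/\lambda_n$.

\begin{definition}
A policy \emph{fulfills} the system if, with probability one, $\liminf_{K\to\infty}\frac1K\sum_{k=1}^K e_n(k)\geq q_n$ for all $n$. The system is \emph{feasible} if some policy fulfills it. A policy that fulfills the system whenever it is feasible is \emph{feasibility-optimal}.
\end{definition}

The \emph{time-based debt} of task $n$ in frame $k$ is $d_n(k):=\sum_{j<k}(w_n-\gamma_n(j))$, and the \emph{total debt} of $A\in N^*$ is
\begin{equation} \label{eq:total}
D_A(k):=\sum_{n\in A}d_n(k)^+ .
\end{equation}
Within a frame, we call $A$ \emph{available} as long as none of its jobs has been completed.

\begin{definition}
At the start of each frame and after each completion, the \emph{Largest Total Debt First} policy switches to an available set of largest total debt. Ties are broken arbitrarily, and the policy may idle when no available set has positive total debt.
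\end{definition}

This definition also covers the rule that maximizes $\sum_{n\in A}d_n(k)$ without taking positive parts. Indeed, if some unfinished job has positive debt, a maximizer of this sum maximizes $D_A(k)$ as well, because jobs with negative debt can be dropped from any set. Otherwise, all available sets have total debt zero.

\section{The Reduced Single-Resource System} \label{section:reduced}

In this section, we state the feasibility conditions and relate them to schedules of the two-resource system.

The tasks of the reduced system are the members of $N^*$, with rates $\lambda_{n^*}:=\lambda_n$ and $\lambda_{c^*}:=\lambda_1+\lambda_2$. In each frame, exactly one of $1^*$ and $2^*$ has a job, namely $1^*$ with probability $\lambda_2/\lambda_{c^*}$ and $2^*$ with probability $\lambda_1/\lambda_{c^*}$. Every other task always has a job. The jobs that are present have independent exponential processing times $t_A$ with rates $\lambda_A$, and $t_A:=0$ for the absent one. For $S\subseteq N^*$, let $I_S:=(T-\sum_{A\in S}t_A)^+$. The conditions on a vector $[q_A]_{A\in N^*}$ are
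\begin{align}
\frac{\lambda_1}{\lambda_1+\lambda_2}q_{c^*}+q_{1^*}&\geq q_1, \label{eq:c1}\\
\frac{\lambda_2}{\lambda_1+\lambda_2}q_{c^*}+q_{2^*}&\geq q_2, \label{eq:c2}\\
q_{n^*}&\geq q_n, \quad \forall n\geq3, \label{eq:c3}\\
\sum_{A\in S}\frac{q_A}{\lambda_A}+E[I_S]&\leq T, \quad \forall S\subseteq N^*, \label{eq:c4}\\
q_A&\geq0, \quad \forall A\in N^*. \label{eq:c5}
\end{align}

\begin{remark} \label{remark:misprint}
The job of task 1 is shorter than that of task 2 with probability $\lambda_1/\lambda_{c^*}$. In \cite{hs}, this fraction and $\lambda_2/\lambda_{c^*}$ are interchanged, both in (\ref{eq:c1})--(\ref{eq:c2}) and in the probabilities for $1^*$ and $2^*$. This makes no difference if $\lambda_1=\lambda_2$, but the printed statement is false in general. Take $\lambda_1=1$, $\lambda_2=2$, $T=\ln2$, $q_1=7/12$, $q_{c^*}=7/8$, and all other requirements zero. The printed conditions hold, since $\frac23q_{c^*}=q_1$ and $q_{c^*}/\lambda_{c^*}=E[\min\{T,t_{c^*}\}]$. Yet the system is infeasible, since $P(t_1\leq T)=1/2<q_1$.
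\end{remark}

We realize the reduced processing times in each frame as functions of the original ones:
\begin{equation} \label{eq:coupling}
\begin{aligned}
t_{c^*}&=\min\{t_1,t_2\},\\
t_{n^*}&=t_n-t_{c^*} &&\text{for } n=1,2,\\
t_{n^*}&=t_n &&\text{for } n\geq3.
\end{aligned}
\end{equation}
These have the required joint law. On $\{t_1>t_2\}$ we have $t_{2^*}=0$, and the density of $(t_{c^*},t_{1^*})$ at $(s,r)$ is
\[
\lambda_1\lambda_2e^{-\lambda_1(s+r)-\lambda_2s}
=\frac{\lambda_2}{\lambda_{c^*}}\cdot\lambda_{c^*}e^{-\lambda_{c^*}s}\cdot\lambda_1e^{-\lambda_1r}.
\]
The case $t_2>t_1$ is symmetric.

Next, we express the conditions in units of time. Put $x_A:=q_A/\lambda_A$ and
\[
B_S:=T-I_S=\min\Big\{T,\sum_{A\in S}t_A\Big\}.
\]
After division of (\ref{eq:c1})--(\ref{eq:c3}) by $\lambda_1$, $\lambda_2$, and $\lambda_n$, respectively, (\ref{eq:c1})--(\ref{eq:c5}) say exactly that $[x_A]$ is nonnegative and
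\begin{align}
\sum_{A\ni n}x_A&\geq w_n, &&\forall n\in N, \label{eq:cover}\\
\sum_{A\in S}x_A&\leq E[B_S], &&\forall S\subseteq N^*. \label{eq:pack}
\end{align}

The following lemma divides the work done by any schedule among the reduced tasks. It looks only at how much processing each job has received. In particular, tasks 1 and 2 need never have been served together.

\begin{lemma} \label{lemma:split}
Fix a frame, its processing times, a schedule, and $\tau\in[0,T]$. Let $p_n$ be the processing received by the job of task $n$ in the first $\tau$ time units of the frame, and define
\begin{align*}
y_{c^*}&:=\min\{\max\{p_1,p_2\},\,t_{c^*}\},\\
y_{n^*}&:=(p_n-t_{c^*})^+ \quad\text{for } n=1,2,\\
y_{n^*}&:=p_n \quad\text{for } n\geq3.
\end{align*}
Then:
\begin{itemize}
\item[(a)] $0\leq y_A\leq t_A$, and $y_A=t_A$ if a job of $A$ has been completed by time $\tau$;
\item[(b)] $\sum_{A\in N^*}y_A\leq\tau$;
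\item[(c)] $\sum_{A\ni n}y_A\geq p_n$ for all $n$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $p_n\leq t_n$, with equality for a completed job. Together with (\ref{eq:coupling}), this gives (a). It also gives $\min\{p_1,p_2\}\leq t_{c^*}$, so that $y_{c^*}+y_{1^*}+y_{2^*}=\max\{p_1,p_2\}$. Hence $\sum_Ay_A=\max\{p_1,p_2\}+\sum_{n\geq3}p_n$. This is the time for which the busier resource has been in use, which proves (b). Part (c) is trivial for $n\geq3$. For $n=1,2$, we have $y_{c^*}+y_{n^*}\geq\min\{p_n,t_{c^*}\}+(p_n-t_{c^*})^+=p_n$.
\end{proof}

\section{Completions and Long-Term Averages} \label{section:averages}

We need two standard facts, which we prove for completeness. The first converts processing into completions. It is a one-frame form of \cite[Lemma 1]{hs}.

\begin{lemma} \label{lemma:rate}
Under any policy, $E_k[e_n(k)]=\lambda_nE_k[\gamma_n(k)]$.
\end{lemma}
\begin{proof}
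Condition also on the processing times of the other jobs of frame $k$. This determines the amount $\sigma$ of processing that the job of task $n$ would receive in the frame if it never completed. The actual run agrees with this hypothetical run until the job completes. Hence $\gamma_n(k)=\min\{t_n(k),\sigma\}$, and $e_n(k)$ is the indicator of $t_n(k)\leq\sigma$. Their conditional means are $(1-e^{-\lambda_n\sigma})/\lambda_n$ and $1-e^{-\lambda_n\sigma}$.
\end{proof}

The second is Blackwell's argument \cite{blackwell} for the negative orthant. Here $\|\cdot\|$ is the Euclidean norm.

\begin{lemma} \label{lemma:drift}
Let $X(1),X(2),\dots$ be random vectors in $\mathbb{R}^m$ with $\|X(k)\|\leq C$ for a constant $C$, and let $Z(k):=\sum_{j<k}X(j)$. If $E[Z(k)^+\cdot X(k)]\leq0$ for all $k$, then, with probability one,
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^KX_n(k)\leq0 \quad\text{for all } n.
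\]
\end{lemma}
\begin{proof}
For real $a$ and $b$ we have $(a+b)^+\leq|a^++b|$. Therefore
\begin{align*}
E\|Z(k+1)^+\|^2&\leq E\|Z(k)^++X(k)\|^2\\
&\leq E\|Z(k)^+\|^2+C^2,
\end{align*}
and so $E\|Z(k)^+\|^2\leq C^2k$. The series $\sum_j\|Z(j^2)^+/j^2\|^2$ then has finite mean, so its terms tend to zero with probability one. For $j^2\leq k<(j+1)^2$, we have $\|Z(k)^+\|\leq\|Z(j^2)^+\|+2jC$. Hence $Z(k)^+/k\to0$ with probability one, which is the claim.
\end{proof}

\section{Feasibility Conditions and Optimality of the Scheduling Policy} \label{section:main}

We can now prove the main result. The equivalence of (i) and (ii) below is \cite[Theorem 4]{hs}, corrected as in Remark \ref{remark:misprint}. The implication from (i) to (iii) says that the Largest Total Debt First policy is feasibility-optimal, which is \cite[Theorem 5]{hs}.

\begin{theorem} \label{theorem:main}
For the two-resource system of Section \ref{section:model}, the following are equivalent:
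\begin{itemize}
\item[(i)] the system is feasible;
\item[(ii)] some vector $[q_A]_{A\in N^*}$ satisfies (\ref{eq:c1})--(\ref{eq:c5});
\item[(iii)] the Largest Total Debt First policy fulfills the system, however ties are broken.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i).

We first show that (i) implies (ii). Take any policy that fulfills the system. Let $y_A(k)$ be given by Lemma \ref{lemma:split} for frame $k$ and $\tau=T$, and put
\[
x_A^K:=\frac1K\sum_{k=1}^KE[y_A(k)]\in[0,T].
\]
By (a) and (b), $\sum_{A\in S}y_A\leq B_S$ in every frame, so $[x^K_A]$ satisfies (\ref{eq:pack}). By (c), Lemma \ref{lemma:rate}, and Fatou's lemma,
\[
\liminf_{K\to\infty}\sum_{A\ni n}x^K_A
\geq\liminf_{K\to\infty}E\Big[\sum_{k=1}^K\frac{e_n(k)}{\lambda_nK}\Big]\geq w_n.
\]
Any limit point of the bounded sequence $[x_A^K]$ is thus nonnegative and satisfies (\ref{eq:cover}) and (\ref{eq:pack}). This gives (ii).

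Next, we show that (ii) implies (iii). Let $[x_A]$ be nonnegative and satisfy (\ref{eq:cover}) and (\ref{eq:pack}), and run the Largest Total Debt First policy. Fix a frame $k$, and drop the argument $k$ for the moment. For $u>0$, let
\[
S(u):=\{A\in N^*: D_A>u\}.
\]
Let $\tau(u)$ be the first time in the frame at which no member of $S(u)$ is available, or $T$ if there is no such time. If $\tau(u)<T$, then every $A\in S(u)$ has a completed job at time $\tau(u)$. Parts (a) and (b) of Lemma \ref{lemma:split}, applied at that time, give $\sum_{A\in S(u)}t_A\leq\tau(u)$. In either case,
\[
\tau(u)\geq B_{S(u)}.
\]

Let $\rho(s)$ be the total debt of the set served at time $s$ of the frame, with $\rho(s)=0$ during idling. Before time $\tau(u)$ some member of $S(u)$ is available, so the policy ensures that $\rho(s)>u$. Hence
\begin{align*}
\sum_nd_n^+\gamma_n=\int_0^T\!\rho(s)\,ds
&=\int_0^\infty\!\!\int_0^T\!\mathbf{1}\{\rho(s)>u\}\,ds\,du\\
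&\geq\int_0^\infty B_{S(u)}\,du.
\end{align*}
The sets $S(u)$ are determined before the frame starts, and the processing times of the frame are independent of the past. So (\ref{eq:pack}) gives $E_k[B_{S(u)}]\geq\sum_{A\in S(u)}x_A$. Using this, then (\ref{eq:total}) and (\ref{eq:cover}), we obtain
\begin{align}
E_k\Big[\sum_nd_n^+\gamma_n\Big]
&\geq\int_0^\infty\!\sum_{A\in S(u)}x_A\,du=\sum_AD_Ax_A \notag\\
&=\sum_nd_n^+\sum_{A\ni n}x_A\geq\sum_nd_n^+w_n. \label{eq:key}
\end{align}

Finally, we apply Lemma \ref{lemma:drift} twice. It applies to $X_n(k)=w_n-\gamma_n(k)$ by (\ref{eq:key}), because then $Z_n(k)=d_n(k)$. It also applies to $X_n(k)=\lambda_n\gamma_n(k)-e_n(k)$, because then $Z(k)$ is determined before frame $k$ and $E_k[X(k)]=0$ by Lemma \ref{lemma:rate}. Since
\[
q_n-e_n(k)=\lambda_n\big(w_n-\gamma_n(k)\big)+\big(\lambda_n\gamma_n(k)-e_n(k)\big),
\]
the two conclusions give $\limsup_{K}\frac1K\sum_{k=1}^K(q_n-e_n(k))\leq0$ for all $n$, with probability one. This is (iii).
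\end{proof}

\section{Conclusions} \label{section:conclusion}

We have given a self-contained proof of the corrected feasibility conditions for the two-resource system of Hou and Singh. The same proof shows that the Largest Total Debt First policy is feasibility-optimal for that system. Both directions come from one formula for dividing work among the reduced tasks. At the end of a frame, the formula bounds what any policy can achieve. Within a frame, it bounds how soon the sets with large total debt can be exhausted. The two bounds involve the same quantities $B_S$, which is why the conditions are sharp.

\end{document}
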